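# AN ALTERNATED INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD FOR PSEUDO-MONOTONE VARIATIONAL INEQUALITIES THAT MAY HAVE NO SOLUTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Jiang, Song, Islam and Peng proved weak convergence of an alternated inertial subgradient extragradient method in Hilbert space, assuming that a solution exists and that the initial stepsize is small relative to the Lipschitz constant. We remove both assumptions. Let the operator be Lipschitz, sequentially weakly continuous and pseudo-monotone on the feasible set, and let the parameters satisfy explicit bounds. Then either the iterates converge weakly to a solution, or there is no solution and each ball contains only $O(N/\log N)$ of the first $N$ iterates. In finite dimensions, the norms tend to infinity in the second case. In every infinite-dimensional space this stronger conclusion fails for some problem and some admissible parameters. If the residual is bounded away from zero, the first $N$ iterates reach a distance of order at least $\sqrt N$, which is sharp in $\ell^2$ up to a logarithm.

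Keywords. Variational inequality, Pseudo-monotone operator, Subgradient extragradient method, Alternated inertia, Inconsistent problem.

## 1. INTRODUCTION

Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and an operator $A:H\to H$, the problem $\mathrm{VI}(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

We write $\Omega$ for its solution set.

Korpelevich's extragradient method [2] uses two projections onto $C$ per iteration. Censor, Gibali and Reich [3] replaced one of them by a projection onto a halfspace $H_n\supset C$:

$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=P_{H_n}(x_n-\tau Ay_n).\tag{1.2}$$

Vuong [4] proved weak convergence of the extragradient method for Lipschitz, sequentially weakly continuous pseudo-monotone operators. Methods that extrapolate at every second iteration were studied in [5, 6].

Jiang, Song, Islam and Peng [1] combined (1.2) with alternated inertia, relaxation and a variable correction length. Their Theorem 4.1 gives weak convergence for the same class of operators, provided that $\Omega\ne\emptyset$ and $\gamma\tau_1L<1$, where $\gamma\tau_1$ is the initial stepsize and $L$ the Lipschitz constant. Results under weaker monotonicity or continuity, such as [7, 8], also assume that a solution exists.

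For averaged nonexpansive maps no such assumption is needed. Every orbit converges weakly to a fixed point if there is one, and tends to infinity in norm otherwise (Baillon, Bruck and Reich [9]). The escape is linear when the displacement is bounded away from zero (Pazy [10]). Inexact proximal sequences for a maximal monotone operator without zeros are unbounded [11, 12]. One can also force divergence on unsolvable problems by changing the method so that the starting point is projected at every step, as in [13] and, for pseudo-monotone problems in $\mathbb R^m$, in [14]. We know of no counterpart of [9] for unanchored extragradient methods with pseudo-monotone operators.

**Motivation and proposed approach.** We study the method of [1] without assuming $\Omega\neq\emptyset$ or $\gamma\tau_1L<1$. Under Conditions 1–3 below we prove the following.

- If $\Omega\neq\emptyset$, the iterates converge weakly to a solution. If $\Omega=\emptyset$, they visit any ball only $O(N/\log N)$ times in $N$ steps (Theorem 4.1). Thus visiting one ball with positive frequency implies both solvability and convergence.
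- If $\Omega=\emptyset$ and $\dim H<\infty$, then $\|x_n\|\to\infty$. A weak compactness condition on $C$ at infinity also suffices (Theorem 4.2).
- In infinite dimensions, infinitely many returns to a ball can occur although $\Omega=\emptyset$ (Example 5.1).
- A residual bounded away from zero forces $\max_{n\le N}\|x_n\|$ to grow at least like $\sqrt N$. The exponent cannot be raised (Example 5.2), so the linear escape of [10] does not carry over.

The solvable case follows familiar lines; the main contribution is the unsolvable case. There the iteration need not be nonexpansive, and no solution is available as a reference point. We choose a reference point separately for each finite stretch of the run. This shows that any $t$ consecutive visits to a ball require one excursion whose cost is of order $t$, and summing over $t$ produces the logarithm.

Section 2 collects preliminary facts and Section 3 states the algorithm. Section 4 proves the theorems, Section 5 gives the examples, and Section 6 concludes.

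## 2. PRELIMINARIES

**Definition 2.1.** The operator $A$ is *pseudo-monotone on $C$* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.

**Definition 2.2.** The *residual* of $y\in C$ is $\operatorname{res}(y)=\operatorname{dist}(0,Ay+N_C(y))$, where $N_C(y)$ is the normal cone.

We write $t_+=\max\{t,0\}$. We use the inequality $\|P_Du-p\|^2\le\|u-p\|^2-\|u-P_Du\|^2$ for $p$ in a closed convex set $D$, and the identity

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\qquad t\in\mathbb R.\tag{2.1}$$

**Lemma 2.1** ([15])**.** *Let $\emptyset\ne S\subset H$. If $\|x_n-p\|$ converges for each $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

The next fact is known; compare the notion of proper quasimonotonicity in [16].

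**Lemma 2.2.** *Let $A$ be pseudo-monotone on $C$ and let $y_1,\dots,y_m\in C$. Some $p\in\operatorname{conv}\{y_1,\dots,y_m\}$ satisfies $\langle Ay_i,y_i-p\rangle\ge0$ for all $i$.*

*Proof.* Let $p=\sum_{i\in I}t_iy_i$ be a convex combination. If $\langle Ay_i,y_i-p\rangle<0$ for all $i\in I$, then pseudo-monotonicity gives $\langle Ap,y_i-p\rangle<0$ for all $i\in I$. Averaging yields $0<0$. Hence the closed subsets $\{t:\langle Ay_i,y_i-\sum_jt_jy_j\rangle\ge0\}$, $i\in I$, of the standard simplex cover the face spanned by $I$. By the Knaster–Kuratowski–Mazurkiewicz lemma, all $m$ of these sets have a common point. □

**Lemma 2.3.** *Let $A$ be pseudo-monotone on $C$ and sequentially weakly continuous. If $y_k\in C$, $y_k\rightharpoonup\bar y$ and $\operatorname{res}(y_k)\to0$, then $\bar y\in\Omega$.*

*Proof.* We have $\bar y\in C$. Pass to a subsequence along which $\langle Ay_k,y_k\rangle$ has a limit $a$. Then

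$$\langle Ay_k,x-y_k\rangle\to\ell(x):=\langle A\bar y,x\rangle-a .$$

For $x\in C$ the left side is at least $-\operatorname{res}(y_k)\|x-y_k\|$, so $\ell\ge0$ on $C$. If $\ell$ vanishes on $C$, then $\langle A\bar y,x-\bar y\rangle=\ell(x)-\ell(\bar y)=0$ on $C$, and we are done.

Otherwise choose $x'\in C$ with $\ell(x')>0$. For $x\in C$ and $t\in(0,1)$, the point $x^t=(1-t)x+tx'$ has $\ell(x^t)>0$. By pseudo-monotonicity, $\langle Ax^t,x^t-y_k\rangle\ge0$ for large $k$. Letting $k\to\infty$ and then $t\to0$ gives $\langle Ax,x-\bar y\rangle\ge0$ for all $x\in C$. Replace $x$ by $\bar y+t(x-\bar y)$, divide by $t$ and let $t\to0$ to obtain (1.1). □

## 3. PROPOSED ALGORITHM

**Condition 1.** *The set $C$ is nonempty, closed and convex.*

**Condition 2.** *The operator $A:H\to H$ is $L$-Lipschitz, sequentially weakly continuous, and pseudo-monotone on $C$.*

**Condition 3.** *The parameters satisfy $\gamma,\mu,\tau_1>0$, $\gamma\mu<1$, $\alpha\ge0$, $0\le\underline\beta\le\beta_n\le\bar\beta<1$, $0<\underline\sigma\le\sigma_n\le\bar\sigma<2$, and*

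$$(1+\alpha)(1-\underline\beta)<2-\bar\sigma/2.\tag{3.1}$$

**Algorithm 1.** Take $x_0,x_1\in H$. For $n=1,2,\dots$ perform the following steps.

*Step 1.* Put $w_n=x_n$ for even $n$, and $w_n=x_n+\alpha(x_n-x_{n-1})$ for odd $n$.

*Step 2.* Put $y_n=P_C(w_n-\gamma\tau_nAw_n)$ and

$$\tau_{n+1}=\min\Big\{\tau_n,\ \mu\frac{\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$

with $\tau_{n+1}=\tau_n$ if $Aw_n=Ay_n$.

*Step 3.* Put

$$\nu_n=w_n-\gamma\tau_nAw_n-y_n,\qquad d_n=\nu_n+\gamma\tau_nAy_n,\qquad H_n=\{x:\langle\nu_n,x-y_n\rangle\le0\},$$

$$\theta_n=\gamma\sigma_n\frac{\langle w_n-y_n,d_n\rangle_+}{\|d_n\|^2}\qquad(\theta_n=0\text{ if }d_n=0),$$

$$z_n=P_{H_n}(w_n-\tau_n\theta_nAy_n),\qquad x_{n+1}=(1-\beta_n)z_n+\beta_nx_n.$$

This is the method of [1], with its free parameter written in the projection and contraction form of [17, 18]. Note that $\nu_n\in N_C(y_n)$, so $C\subset H_n$. Throughout, we set

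$$e_n=w_n-y_n,\qquad g_n=(\theta_n/\gamma)d_n,\qquad\delta_n=\|x_n-w_n\|+\|e_n\|+\|w_n-z_n\|.$$

Then

$$\langle g_n,e_n\rangle=\|g_n\|^2/\sigma_n,\qquad\|y_n-x_n\|\le\delta_n,\qquad\|x_{n+1}-x_n\|\le\delta_n.\tag{3.2}$$

**Remark 3.1.** In [1], $\theta_n=\kappa_n\|e_n\|^2/\|d_n\|^2$ with $\kappa_n\ge\underline\kappa>0$, and $\gamma\tau_1L<1$. For $d_n\ne0$ this corresponds to $\sigma_n=\kappa_n\|e_n\|^2/(\gamma\langle e_n,d_n\rangle)\ge\underline\kappa/(2\gamma)$. If $\gamma\mu\ge1$ there, the stepsize is constant and $\mu$ can be replaced by $\tau_1L$.

The proof in [1] also requires $0<\bar\beta<1$ and $a_n,b_n\ge2\alpha/(1-\bar\beta)$, where $a_n,b_n$ are the coefficients in [1, (4.10)]. When $\theta_n\le\gamma$, as the use of Young's inequality there requires, that computation gives

$$\|e_n+\xi\|^2-2\langle g_n,\xi\rangle\ge a_n\|e_n\|^2+b_n\|\xi\|^2,\qquad\forall\xi\in H.$$

Taking $\xi=2g_n/\sigma_n-e_n$ yields $1-\sigma_n/2\ge\alpha/(1-\bar\beta)$. So for $\alpha>0$ these requirements imply Condition 3. Moreover, (3.1) permits any $\alpha$ when $\underline\beta$ is close to $1$, whereas [1] has $\alpha<1/2$.

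**Lemma 3.1.** *Under Conditions 1–3, $\{\theta_n\}$ is bounded, and there are an even $n_0\ge2$ and $K>0$ such that*

$$\|e_n\|\le K\|g_n\|,\qquad\operatorname{res}(y_n)\le K\delta_n,\qquad\forall n\ge n_0.$$

*Proof.* The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/L\}$, so $\tau_n/\tau_{n+1}\to1$. Fix $q\in(\gamma\mu,1)$. For large $n$,

$$\|d_n-e_n\|=\gamma\tau_n\|Aw_n-Ay_n\|\le\gamma\mu\frac{\tau_n}{\tau_{n+1}}\|e_n\|\le q\|e_n\|.$$

Hence $\langle e_n,d_n\rangle\ge(1-q)\|e_n\|^2$ and $(1-q)\|e_n\|\le\|d_n\|\le2\|e_n\|$. It follows that $\theta_n\le2\gamma/(1-q)$ and $\|g_n\|\ge\underline\sigma(1-q)\|e_n\|/2$. Finally, $d_n/(\gamma\tau_n)\in Ay_n+N_C(y_n)$, which bounds the residual. □

## 4. CONVERGENCE ANALYSIS

Conditions 1–3 hold throughout this section, and $\{x_n\}$ is generated by Algorithm 1. For an integer $a\ge n_0$, let $a'$ be the largest even integer not exceeding $a$. Put $\eta_a=0$ for even $a$, and $\eta_a=\delta_{a-1}^2$ for odd $a$.

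**Lemma 4.1.** *There are $c,c'>0$ with the following property. If $n_0\le a<b$ and $p\in C$ satisfies $\langle Ay_n,y_n-p\rangle\ge0$ for $a'\le n<b$, then*

$$\|x_b-p\|^2+c\sum_{n=a'}^{b-1}\delta_n^2\le\|x_a-p\|^2+c'\eta_a.\tag{4.1}$$

*Proof.* Let $a'\le n<b$. Since $p\in H_n$, the projection inequality gives

$$\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-z_n\|^2+2\tau_n\theta_n\langle Ay_n,p-z_n\rangle.$$

By the hypothesis on $p$, the inclusion $z_n\in H_n$ and (3.2),

$$\tau_n\theta_n\langle Ay_n,p-z_n\rangle\le\tau_n\theta_n\langle Ay_n,y_n-z_n\rangle\le\langle g_n,y_n-z_n\rangle=\langle g_n,w_n-z_n\rangle-\frac{\|g_n\|^2}{\sigma_n}.$$

Choose $s\in(\bar\sigma,2)$ with $(1+\alpha)(1-\underline\beta)<2-s/2$. Young's inequality yields

$$\|z_n-p\|^2\le\|w_n-p\|^2-\Big(1-\frac s2\Big)\|w_n-z_n\|^2-\Big(\frac2{\bar\sigma}-\frac2s\Big)\|g_n\|^2.\tag{4.2}$$

Put $\Phi_n=\max\{\|x_n-p\|^2,\|w_n-p\|^2\}$ and $\epsilon_n=\|e_n\|+\|w_n-z_n\|$. We claim that

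$$\Phi_{n+1}\le\Phi_n-c_1\epsilon_n^2\tag{4.3}$$

for some $c_1>0$ independent of $n$ and $p$. For odd $n$ we have $w_{n+1}=x_{n+1}$, and the claim follows from convexity, (4.2), Lemma 3.1 and $\bar\beta<1$.

For even $n$, both $x_{n+1}$ and $w_{n+1}$ have the form $x_n+t(z_n-x_n)$ with $1-\bar\beta\le t\le(1+\alpha)(1-\underline\beta)$. By (2.1) and (4.2), the squared distance from such a point to $p$ is at most

$$\|x_n-p\|^2-t\Big(2-\frac s2-t\Big)\|w_n-z_n\|^2-t\Big(\frac2{\bar\sigma}-\frac2s\Big)\|g_n\|^2.$$

Together with Lemma 3.1, this proves (4.3).

If $a$ is even, then $\Phi_a=\|x_a-p\|^2$. If $a$ is odd, (4.3) gives $\|x_a-p\|\le\|x_{a-1}-p\|$, and then (2.1) gives $\Phi_a\le\|x_a-p\|^2+\alpha(1+\alpha)\eta_a$. Summing (4.3), we obtain in both cases

$$\|x_b-p\|^2+c_1\sum_{n=a'}^{b-1}\epsilon_n^2\le\|x_a-p\|^2+\big(\alpha(1+\alpha)+c_1\big)\eta_a.$$

Finally, $\delta_n=\epsilon_n$ for even $n$ and $\delta_n\le\epsilon_n+\alpha\epsilon_{n-1}$ for odd $n$. Thus (4.1) holds with $c=c_1/(2+2\alpha^2)$. □

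The next lemma estimates the steps between two visits to a ball without reference to any solution.

**Lemma 4.2.** *For every $r>0$ there is $K_r>0$ with the following property. Let $n_0\le a=k_0<k_1<\dots<k_t=b$, where $t\ge1$ and $\|x_{k_j}\|\le r$ for all $j$. Then*

$$\sum_{n=a'}^{b-1}\delta_n^2\le K_r\Big(\eta_a+\max_{0\le j<t}(k_{j+1}-k_j)\Big).$$

*Proof.* Denote the sum by $D$ and the bracket by $G$, so that $G\ge1$. If $k_j\le n<k_{j+1}$, then (3.2) and the Cauchy–Schwarz inequality give

$$\|y_n\|\le r+\sum_{i=k_j}^n\delta_i\le r+\sqrt{GD}.$$

If $a$ is odd, we also have $\|y_{a-1}\|\le r+2\delta_{a-1}\le r+2\sqrt D$.

Lemma 2.2, applied to $y_{a'},\dots,y_{b-1}$, therefore provides a point $p$ that satisfies the hypothesis of Lemma 4.1 and has $\|p\|\le r+2\sqrt{GD}$. The terms $\|p\|^2$ cancel in (4.1), leaving

$$cD\le\|x_a\|^2+2\langle x_b-x_a,p\rangle+c'G\le(5r^2+c')G+8r\sqrt{GD}.$$

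Since $8r\sqrt{GD}\le cD/2+32r^2G/c$, the assertion follows. □

**Theorem 4.1.** *Assume Conditions 1–3.*

*(i) If $\Omega\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*(ii) If $\Omega=\emptyset$, then for every $r>0$,*

$$\#\{n\le N:\|x_n\|\le r\}=O(N/\log N).\tag{4.4}$$

*In particular, $\|x_n\|\to\infty$ outside a set of indices of density zero.*

*(iii) If $\inf_C\operatorname{res}>0$, then $\liminf_{N\to\infty}N^{-1/2}\max_{n\le N}\|x_n\|>0$.*

*Proof.* (i) By pseudo-monotonicity, each $p\in\Omega$ satisfies $\langle Ay_n,y_n-p\rangle\ge0$ for all $n$. Lemma 4.1 shows that $\|x_{2n}-p\|$ converges and that $\delta_n\to0$. By (3.2) and Lemmas 3.1 and 2.3, all weak cluster points of $\{x_{2n}\}$ lie in $\Omega$. Lemma 2.1 gives weak convergence of $\{x_{2n}\}$, and (3.2) extends it to the whole sequence.

(ii) We may assume $r\ge\|x_{n_0}\|$. There is $\delta>0$ such that

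$$\delta_n\ge\delta\quad\text{whenever }n\ge n_0\text{ and }\|x_n\|\le r.\tag{4.5}$$

Otherwise (3.2) and Lemma 3.1 would give a bounded sequence in $C$ with residuals tending to zero, and Lemma 2.3 would give a solution.

Let $n_0<n_1<\dots<n_m$ be all the indices in $[n_0,N]$ with $\|x_n\|\le r$. We may suppose $m\ge1$. Put

$$G_j=n_{j+1}-n_j+\eta_{n_j},\qquad0\le j<m.$$

Apply Lemma 4.2 to the whole list. Since $\eta_{n_0}=0$, we get $\sum_{n=n_0}^{n_m-1}\delta_n^2\le K_rN$, and hence

$$\sum_{j<m}G_j\le(1+K_r)N.\tag{4.6}$$

Next apply Lemma 4.2 to $n_i,\dots,n_{i+t}$. With (4.5), it gives

$$t\delta^2\le2K_r\max_{i\le j<i+t}G_j.$$

Set $K'=2K_r/\delta^2$. Every block of $t$ consecutive indices thus contains an index $j$ with $K'G_j\ge t$. For $1\le t\le m$ there are therefore at least $\lfloor m/t\rfloor\ge m/(2t)$ such indices. Consequently,

$$K'\sum_{j<m}G_j\ge\sum_{t=1}^m\#\{j:K'G_j\ge t\}\ge\frac m2\log m.$$

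With (4.6) this gives $m\log m=O(N)$. Either $m\le\sqrt N$ or $\log m\ge\frac12\log N$, so (4.4) follows.

For the last assertion, choose integers $L_1<L_2<\cdots$ such that the count in (4.4) is at most $N/r$ whenever $r\in\mathbb N$ and $N\ge L_r$. The set $\bigcup_r\{n\in[L_r,L_{r+1}):\|x_n\|\le r\}$ has density zero, and $\|x_n\|\to\infty$ outside it.

(iii) For $N>n_0$, let $p_N$ be given by Lemma 2.2 for $y_{n_0},\dots,y_{N-1}$. Then

$$c\sum_{n=n_0}^{N-1}\delta_n^2\le\|x_{n_0}-p_N\|^2-\|x_N-p_N\|^2.\tag{4.7}$$

By Lemma 3.1, the left side is at least a positive multiple of $N-n_0$. Since $A$ and $P_C$ are Lipschitz, Steps 1 and 2 give

$$\|p_N\|\le\max_{n_0\le n<N}\|y_n\|=O\big(1+\max_{n\le N}\|x_n\|\big).$$

The assertion follows. □

A hypothesis of a kind familiar from recession analysis removes the exceptional indices in (ii).

**Condition 4.** *There is no sequence $\{p_k\}\subset C$ with $\|p_k\|\to\infty$ and $p_k/\|p_k\|\rightharpoonup0$.*

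This holds for every $C$ if $\dim H<\infty$. It also holds if $C$ lies within a bounded distance of a finite-dimensional subspace, or if $\|x\|$ is bounded above on $C$ by a continuous affine function, as on a second-order cone.

**Theorem 4.2.** *Assume Conditions 1–4 and $\Omega=\emptyset$. Then $\|x_N\|\to\infty$ and $\max_{n\le N}\|x_n\|=O(\|x_N\|)$.*

*Proof.* Take $p_N$ as in (4.7). We first show that $\|p_N\|\to\infty$. Otherwise $\{p_N\}$ has a weak cluster point $p\in C$, and $\langle Ay_n,y_n-p\rangle\ge0$ for all $n\ge n_0$. Lemma 4.1 then makes $\{x_n\}$ bounded, contrary to (4.4).

We claim that $\liminf\|x_N\|/\|p_N\|>0$. If not, pass to a subsequence along which $\|x_N\|=o(\|p_N\|)$ and $p_N/\|p_N\|\rightharpoonup u$. By Condition 4, $u\ne0$.

Fix $n\ge n_0$. Divide the inequalities $\langle Ay_n,p_N-y_n\rangle\le0$ and $\langle\nu_n,p_N-y_n\rangle\le0$ by $\|p_N\|$ and pass to the limit. This gives $\langle Ay_n,u\rangle\le0$ and $\langle\nu_n,u\rangle\le0$. The vector $w_n-z_n$ is a nonnegative combination of $Ay_n$ and $\nu_n$, so $\langle z_n-w_n,u\rangle\ge0$. By Steps 1 and 3, applied first to even and then to odd $n$, the sequence $\langle x_n,u\rangle$ is nondecreasing for $n\ge n_0$.

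Along the subsequence, (4.7) gives

$$c\sum_{n=n_0}^{N-1}\delta_n^2\le\|x_{n_0}\|^2+2\|x_N-x_{n_0}\|\,\|p_N\|=o(\|p_N\|^2).$$

Since $p_N$ is a convex combination of $y_{n_0},\dots,y_{N-1}$, it follows that

$$\langle p_N,u\rangle\le\langle x_N,u\rangle+\max_{n_0\le n<N}\delta_n=o(\|p_N\|).$$

Dividing by $\|p_N\|$ gives $\|u\|^2\le0$, a contradiction.

Thus $\|p_N\|=O(\|x_N\|)$, and $\|x_N\|\to\infty$. Lemma 4.1 also gives $\|x_n\|\le\|x_{n_0}\|+2\|p_N\|$ for $n_0\le n\le N$, which proves the second assertion. □

## 5. EXAMPLES

The following two examples show how far the theorems can be strengthened.

**Example 5.1.** *In every infinite-dimensional $H$ there are data satisfying Conditions 1–3, with $A$ monotone on $C$ and $\Omega=\emptyset$, and a run of Algorithm 1 with $\liminf\|x_n\|<\infty$.*

The run has $\alpha=\beta_n=0$ and $\gamma=\tau_n=\theta_n=1$, so it has the form (1.2). We do not claim that $L<1$. The construction starts from Edelstein's idea [19] of combining rotations about centres that are not square summable. The method damps these rotations, and we use the values of $A$ outside $C$ to excite them again.

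*Step 1: the rotations.* Let $E$ be the complex space $\ell^2(\mathbb Z)$, regarded as a real Hilbert space. Define

$$(BX)_j=i\omega_j(X_j+\rho_j).$$

For $j\ge0$ take $\omega_j=2^{-j-4}$ and $\rho_j=0$. For $k\ge1$ take

$$\omega_{-k}=2\pi/N_k,\qquad\rho_{-k}=v_k/\omega_{-k},\qquad v_k=2^{-k}/(N_{k-1}+1).$$

The integers $0=N_0<N_1<\cdots$ are chosen below, so large that $\omega_{-k}\le1/32$ and $\rho_{-k}\ge1$. The affine map $B$ has a compact skew linear part of norm $1/16$, and $\|B0\|\le1$. It has no zero, because $\rho\notin E$.

We construct $X^n\in E$ with $X^0=0$. Write $Z_j^n=X_j^n+\rho_j$, $V_n=\|BX^n\|$ and $\zeta_j=1-i\omega_j-\omega_j^2$. Define $U^n$ by

$$Z_j^{n+1}=\zeta_jZ_j^n+i\omega_jU_j^n.\tag{5.1}$$

Each $U^n$ will be finitely supported, and every step will satisfy

$$\|U^n\|\le6V_n,\qquad\sum_j\big(|Z_j^n|^2-|Z_j^{n+1}|^2\big)\ge V_n^2/8.\tag{5.2}$$

Call coordinate $j$ *free* at step $n$ if $U_j^n=0$. Since $|\zeta_j|^2=1-\omega_j^2+\omega_j^4$, a free coordinate contributes at least $|(BX^n)_j|^2/2$ to the sum in (5.2). Free coordinates can therefore only help in (5.2).

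When we prescribe a change $\Delta$ of the modulus $|Z_j|$, we advance its argument by $\arg\zeta_j$, choosing any argument if $Z_j=0$. Then

$$|U_j^n|\le|\Delta|/\omega_j+\omega_j|Z_j^n|.\tag{5.3}$$

*Step 2: the $k$th return.* Suppose that at time $N_{k-1}$ we have $|Z_0|\le2$, $Z_j=0$ for $j\ge1$, and $|Z_j|\le\rho_j$ for $j<0$. For a large integer $l$, put

$$P=(3/4)^l\,v_k/(8\omega_l),$$

and let $M$ be the least integer with $|\zeta_0|^MP\le1$. Both $P$ and $M$ tend to infinity with $l$. We use four phases, in which all coordinates not mentioned are free.

(a) For $\omega_l^{-2}$ steps, increase $|Z_l|$ by $\omega_lv_k/8$ per step.

(b) For $j=l,l-1,\dots,1$ in turn, write $(|Z_j|,|Z_{j-1}|)=R(\cos\vartheta,\sin\vartheta)$ with $\vartheta\in[0,\pi/2]$. During $\omega_j^{-2}$ steps, move $\vartheta$ to $\pi/2$ in equal increments, and multiply $R$ by $(3/4)^{\omega_j^2}$ at each step. At the end of this phase $P\le|Z_0|\le P+2$, and $Z_j=0$ for $j\ge1$.

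(c) In one step, set $Z_j=\zeta_j^{-M}\rho_j$ for $-k<j<0$.

(d) Make $M$ free steps.

The total length $T$ of these phases does not depend on $N_k$. After fixing $l$, choose $N_k\ge N_{k-1}+2T$ as large as Step 1 requires. Let all coordinates be free from time $N_{k-1}$ to time $N_k-T$, and then run the four phases.

We check (5.2) in each phase.

In (a), coordinate $-k$ has been free since time $0$, so

$$|(BX^n)_{-k}|\ge v_k(1-N_k\omega_{-k}^2)\ge v_k/2.$$

Also $|(BX^n)_l|\le v_k/8$, and $|U_l^n|\le v_k/4$ by (5.3). The increase of $|Z_l|^2$ in one step is at most $v_k^2/32$. These bounds imply (5.2).

In (b), each modulus changes by at most $(\pi/2+\log\frac43)\omega_j^2R\le2\omega_j^2R$. By (5.3), $\|U^n\|\le6\omega_jR\le6V_n$. The pair contributes

$$\big(1-(9/16)^{\omega_j^2}\big)R^2\ge\omega_j^2R^2/2$$

to the sum in (5.2), and at most $4\omega_j^2R^2$ to $V_n^2$.

In (c), we have $|\zeta_j|^2\ge|\zeta_0|$ for $j<0$, and hence $|\zeta_j|^{-M}\le\sqrt{2P}$. So $\|U^n\|=O(\sqrt P)$. The altered coordinates contribute $O(P)$ in absolute value to the sum and $O(1)$ to $V_n^2$. These constants depend only on earlier returns. The free coordinate $0$ has $|(BX^n)_0|\ge P/16$, so (5.2) holds for large $l$.

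We now locate the iterates. At time $N_k$ we have $|X_0|\le2$, provided $P\ge2$, and $X_j=0$ for all other $j>-k$. In particular the induction can continue. For $j>k$ and $n\le N_k$,

$$|X_{-j}^n|\le\rho_{-j}\,n\,|\zeta_{-j}-1|\le2v_jN_k\le2^{1-j}.$$

Since $|\zeta_j-e^{-i\omega_j}|\le\omega_j^2$, we also have, for $n\le N_k$,

$$\big|X_{-k}^n-\rho_{-k}(e^{-in\omega_{-k}}-1)\big|\le2\pi v_k\le\pi.\tag{5.4}$$

Thus all $X^n$ belong to $E$, and $\{X^{N_k}\}$ is bounded.

The steps of (a)–(c) occur at times $n=N_k-t$ with $M<t\le N_k/2$. There (5.4) gives $\|X^n\|\ge2v_kM/\pi-\pi$, which is at least $k$ for large $l$. Let $I$ be the set of all these times, for all $k$. Then $U^n=0$ for $n\notin I$, while $\|X^n\|\ge1$ on $I$ and $\|X^n\|\to\infty$ along $I$.

*Step 3: the operator.* Put $Y^n=X^n-BX^n-U^n$. By (5.1) and (5.2),

$$X^{n+1}=X^n-BY^n,\quad\|X^n-Y^n\|\le7V_n,\quad\tfrac12V_n\le\|BY^n\|\le2V_n,\quad|V_{n+1}-V_n|\le\tfrac14V_n.$$

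Let $\varepsilon=10^{-3}$ and define

$$b_n=\varepsilon\|BY^n\|,\qquad s_0=\varepsilon V_0,\qquad s_{n+1}=\frac{s_n+b_n}2,\qquad t_n=\frac{s_n+\varepsilon V_n}{s_{n+1}}.$$

Induction gives $\varepsilon V_n/5\le s_n\le4\varepsilon V_n$. Hence $0<t_n\le20$ and $t_ns_{n+1}/s_n\le6$.

Identify $H$ with an orthogonal sum $E\oplus F$, where $F$ contains an orthonormal sequence $f,f_0,f_1,\dots$. Set $C=E$ and $\xi_n=s_n(f+f_n)$. Define a linear operator $W$ on $F$ by

$$Wf_n=(1-t_n)f_n+(t_ns_{n+1}/s_n)f_{n+1},$$

with $W=0$ on the orthogonal complement of $\{f_0,f_1,\dots\}$. Then $\|W\|\le25$.

For $n\in I$ let

$$h_n(x)=\Big(\min\Big\{\langle x,f_n\rangle,\ \frac{\langle x,X^n\rangle}{\|X^n\|}-\frac{\|X^n\|}2\Big\}\Big)_+,$$

and put

$$Q(x)=\sum_{n\in I}\Big(h_n(x)-\sup_{m\in I\setminus\{n\}}h_m(x)\Big)_+\frac{U^n}{s_n}.$$

Each $h_n$ is $1$-Lipschitz and weakly continuous. On a bounded set only finitely many $h_n$ are nonzero, so $Q$ is sequentially weakly continuous. At any point at most one term of $Q$ is nonzero, and $\|U^n\|/s_n\le30/\varepsilon$, so $Q$ is Lipschitz.

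The map $Q$ vanishes on $C$. For $n\in I$ we have $s_n\le4\varepsilon(1+\|X^n\|)\le\|X^n\|/2$. It follows that $Q(X^n+\xi_n)=U^n$ for every $n$.

For $X\in E$ and $\xi\in F$, define

$$A(X+\xi)=BX-\varepsilon\|BX\|f+W\xi+Q(X+\xi).$$

This operator is Lipschitz. It is sequentially weakly continuous, since the linear part of $B$ is compact. It is monotone on $C$, and $\Omega=\{X\in E:BX=0\}=\emptyset$.

*Step 4: the run.* Let $w=X^n+\xi_n$. Direct substitution gives $w-Aw=Y^n+\nu$, where

$$\nu=t_n(s_{n+1}f+s_nf_n-s_{n+1}f_{n+1}).$$

Thus $y:=P_C(w-Aw)=Y^n$, and

$$w-Ay=X^{n+1}+\xi_{n+1}+\nu/t_n.$$

The vector $\nu$ is orthogonal to $E$ and to $\xi_{n+1}$. So the projection of $w-Ay$ onto $\{x:\langle\nu,x-y\rangle\le0\}$ is $X^{n+1}+\xi_{n+1}$.

It remains to check the parameters. The $E$-component of $Aw-Ay$ is $X^{n+1}-Y^n$, and its $F$-component has norm at most $101\varepsilon V_n$. In each coordinate, $X_j^n-X_j^{n+1}$ is orthogonal to $Y_j^n+\rho_j$. Hence the sum in (5.2) equals $\|X^n-Y^n\|^2-\|X^{n+1}-Y^n\|^2$. With $e=w-y$ we have $\|e\|\le8V_n$, and therefore

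$$\|e\|^2-\|Aw-Ay\|^2\ge V_n^2/16\ge2^{-10}\|e\|^2.$$

For $\gamma=\tau_1=1$ and $\mu=(1-2^{-10})^{1/2}$, the stepsize thus stays equal to $1$.

The vector $d=e-(Aw-Ay)$ satisfies $\|d-e\|\le\mu\|e\|$. This implies

$$(1-\mu)\|e\|\le\|d\|\le(1+\mu)\|e\|,\qquad2\langle e,d\rangle\ge\|d\|^2+(1-\mu^2)\|e\|^2.$$

So $\sigma=\|d\|^2/\langle e,d\rangle$ lies in $[1-\mu,1+\mu]$, and this choice gives $\theta=1$. With $\alpha=\beta_n=0$, Condition 3 holds.

Starting from $x_0=x_1=\xi_0$, Algorithm 1 therefore produces $x_{n+1}=X^n+\xi_n$. Since $s_n\le4\varepsilon(1+\|X^n\|)$, the subsequence $\{x_{N_k+1}\}$ is bounded. □

**Example 5.2.** *On $C=H=\ell^2$ there is an operator satisfying Condition 2, with $\|Ax\|=1$ for all $x$, such that every run from $x_0=x_1=0$ under Condition 3 has $\|x_N\|=O(\sqrt N\log N)$.*

Write $x(i)$ for the coordinates of $x$. Put $S_0=0$ and

$$S_k(x)=\sum_{i=1}^ke^{-x(i)},\qquad\pi_k(x)=\min\{S_k(x),1\}-\min\{S_{k-1}(x),1\},\qquad Ax=-\frac{\pi(x)}{\|\pi(x)\|}.$$

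Then $\pi(x)$ is a finitely supported probability vector. On any bounded set, $S_k>1$ for some fixed $k$, so $A$ is a continuous function of the first $k$ coordinates there. Hence $A$ is sequentially weakly continuous.

Along a segment, each $S_k$ is analytic. The segment therefore splits into finitely many intervals on which the least $k$ with $S_k>1$ is constant. On such an interval, differentiation in the direction $h$ of the segment gives

$$\dot\pi_i=-\pi_ih(i)\quad(i<k),\qquad\dot\pi_k=\sum_{i<k}\pi_ih(i),$$

and $\pi_i=0$ for $i>k$. Thus $\|\dot\pi\|\le\sqrt2\|\pi\|\|h\|$, and $A$ is $\sqrt2$-Lipschitz.

Extend $S_k$ to real $t\ge0$ by linear interpolation. Each $S_t$ is convex, and $S_t(x)$ increases strictly from $0$ to infinity with $t$. Let $t(x)$ solve $S_t(x)=1$. The gradient of the function $S_{t(x)}$ at $x$ is $-\pi(x)$.

If $\langle Ax,y-x\rangle\ge0$, convexity gives $S_{t(x)}(y)\ge1$, so $t(y)\le t(x)$. Then $S_{t(y)}(x)\le1=S_{t(y)}(y)$, and convexity gives $\langle Ay,y-x\rangle\ge0$. Hence $A$ is pseudo-monotone.

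Now consider a run from the origin. Here $H_n=H$, the coordinates of $x_n$ are nondecreasing in $n$, and $y_n(i)\ge x_n(i)$. If $x$ is supported on the first $k$ coordinates, then $\pi(x)$ is supported on the first $k+1$. By induction, $\pi(y_n)$ and $x_{n+1}$ are supported on the first $2n$ coordinates. Consequently $\|\pi(y_n)\|\ge(2n)^{-1/2}$, and

$$|(Ay_n)(i)|\le\min\{1,\sqrt{2n}\,e^{-x_n(i)}\}.$$

Since $\{\tau_n\theta_n\}$ is bounded, the increment $x_{n+1}(i)-x_n(i)$ is at most a fixed multiple of $|(Ay_n)(i)|+|(Ay_{n-1})(i)|$, the second term being absent for $n=1$. All increments are therefore bounded. Once $x_{n-1}(i)\ge2\log N$, the remaining increments up to time $N$ are $O(N^{-3/2})$.

Hence $x_N(i)\le2\log N+O(1)$ uniformly in $i$. At most $2N$ coordinates are nonzero, so $\|x_N\|=O(\sqrt N\log N)$. □

## 6. CONCLUSION

Under Conditions 1–3, the method of [1] either converges weakly to a solution, or the problem has no solution and the norms of the iterates tend to infinity outside a set of density zero. By Theorem 4.2 and Example 5.1, the exceptional set can be removed for all such problems and parameters exactly when $H$ is finite-dimensional. By Example 5.2, the escape rate in Theorem 4.1(iii) is sharp in $\ell^2$ up to a logarithm. We do not know whether the bound $O(N/\log N)$ in (4.4) is optimal.
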